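# Sharp Minimax Rates for Nonparametric Regression under Random Unbiased Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a $\beta$-Hölder regression function at a point when the law of $Y\mid X$ has received a random unbiased perturbation (RUP) of strength $\tau$. Lyubarskaja and Rothenhäusler proved that the rate $n_{\rm eff}^{-2\beta/(2\beta+1)}$, with $n_{\rm eff}=n/(1+n\tau)$, is minimax in their correlated noise model when $n\tau$ is bounded. We remove this restriction. We determine the minimax risk of that model up to constants for every number of bins $B$, every smoothness, every dimension and every variance scale $\delta^2\le1$. The effective sample size does not always give the answer. In dimension one, with $\delta$ fixed and $B\to\infty$, it does so if and only if $B\gtrsim n^{(2\beta+1)/\max(4\beta+3,\,6\beta+1)}$. Below this threshold there are up to three faster rates, attained by estimating and removing the jumps of the perturbation. We also find the minimax rate at interior points for every Gaussian RUP with a continuous stationary kernel. This yields continuous RUPs for which $n_{\rm eff}$ is the fundamental limit in all regimes, answering a question of the same authors.

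## 1 Introduction

Observations in one dataset often share their errors. A survey may assign one interviewer to each district, and a laboratory may calibrate an instrument once for each range of doses. Such effects average out over repetitions of the study, but more observations from the same study do not average them out. They can, however, leave a trace: the response jumps where the interviewer or the calibration changes. We ask how much of the perturbation this trace allows one to remove.

Lyubarskaja and Rothenhäusler [14] model such effects as random unbiased perturbations. In their correlated noise model, $[0,1]$ is cut into $B$ equal bins. Each bin receives an independent Gaussian offset whose variance is $\delta^2$ times the noise variance, and the strength is $\tau=\delta^2/B$. They show that local polynomial estimators attain squared error $n_{\rm eff}^{-2\beta/(2\beta+1)}$, and their Theorem 4.1 gives a matching lower bound when $n\tau$ is bounded. In that regime $n_{\rm eff}\asymp n$, so the lower bound has the classical order. The case $n\tau\to\infty$, in which the perturbation can change the rate, was left open.

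**Trading distributional variance for jump estimates.** Suppose we estimate the jumps at the $k$ bin boundaries nearest the target point, each with bandwidth $u\le1/B$. We can then replace the local offset by an average of $k$ offsets. Beyond the classical terms, the risk of our estimator has the form

$$
\underbrace{k^2u^{2\beta}}_{\text{squared bias of the jumps}}+\underbrace{\frac{k}{nu}}_{\text{variance of the jumps}}+\underbrace{\frac{\delta^2}{k}}_{\text{distributional variance}},\qquad k\le B,\quad u\le\frac1B .
$$

We prove that the better of this strategy and ordinary smoothing is rate optimal.

**Our contributions.**

1. **The minimax risk of the correlated noise model.** In dimension one, uniformly over $B\ge1$ and $\delta\le1$, the minimax risk has order
$$
n^{-\frac{2\beta}{2\beta+1}}+\tau+\min\left\{\tau^{\frac{2\beta}{2\beta+1}},\ \ \delta\sqrt{\frac Bn}+\Big(\frac{\delta^{2\beta+2}}{n^\beta}\Big)^{\frac2{4\beta+3}}\right\}.\tag{1}
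$$
Theorems 3.1 and 4.1 give the rate in every dimension $d$, including the logarithmic factors that occur at $d=2$ and $d=2+1/\beta$. The rate is attainable from one dataset without knowing $\delta$ or $\tau$ (Proposition 3.1).

2. **Continuous perturbations.** Section 6 of [14] asks whether continuous RUPs can extend the $n_{\rm eff}$ lower bound to all regimes. We determine the rate for every continuous stationary kernel (Theorems 3.2 and 4.2) and deduce a positive answer (Corollary 4.1).

**Related work.** Random shift models go back to Jeong and Rothenhäusler [9]. Recent developments [10, 20] work in the regime where sampling and distributional uncertainty have the same order. The closest work is [14], from which we take the model and the three-part decomposition of the risk.

Regression with dependent errors has a long history. For fixed designs, low-frequency noise is known to govern the rate [8, 11, 18], and our stationary result is in that spirit. For random designs, Yang [19] treats errors that are independent of the covariates, De Brabanter et al. [6] study bandwidth selection under correlated errors, and Comte and Neubert [5] consider common noise with repeated measurements. We are not aware of earlier work containing (1).

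Several of our tools are borrowed. Estimating a jump with one-sided kernels is standard in regression discontinuity designs [15], and Bertanha [3] aggregates many such estimates. Combining noisy differences along a flow, with dimension-dependent error, follows the electrical analogy of Barooah and Hespanha [2]; see also [13], and [1] for $p$-resistances. Pairing a linear estimator with a hardest two-point problem follows Donoho and Liu [7]. Here the bias of the jump estimates brings in a second, non-quadratic energy, and the matching alternatives are staircases fitted to the bins.

Section 2 describes the models. Sections 3 and 4 state the upper and lower bounds, and Section 5 works out explicit rates. Proofs are in the appendices.

## 2 Random Unbiased Perturbations

### 2.1 Definition

Let $\ell$ be the largest integer below $\beta>0$. The class $\Sigma(\beta,L)$ consists of the $C^\ell$ functions on $[0,1]^d$ with $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L|x-y|^{\beta-\ell}$ for $|\alpha|=\ell$. Constants in $\lesssim$ and $\asymp$ depend only on $\beta,L,\sigma,d$ unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm and put

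$$\kappa=\frac{2\beta}{2\beta+d},\qquad p=2+\frac1\beta .$$

**Definition 1** (after [14]). A perturbation $\xi\sim\Xi$ is drawn once. Given $\xi$, the pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. with $X_i$ uniform on $[0,1]^d$. This is an *RUP* with variance scale $\delta^2>0$ and correlation kernel $\rho$ if $\Delta(x)=\mathbb E_\xi[Y\mid X=x]-f(x)$ has mean zero and covariance $\sigma^2\delta^2\rho(x,x')$ under $\Xi$. Its strength is $\tau=\delta^2\iint\rho$.

**Assumption 1** (for upper bounds). $\delta\le1$, and $\mathbb E_\Xi\operatorname{Var}_\xi(Y\mid X=x)\le\sigma^2$ for all $x$.

**Assumption 2** (for lower bounds). $Y_i=f(X_i)+\Delta(X_i)+\varepsilon_i$, where $\Delta$ is a Gaussian process, $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, and $\Delta$, the $X_i$ and the $\varepsilon_i$ are independent.

Under Assumption 2, the minimax risk at $x_0\in[0,1]^d$ is

$$R^*=\inf_{\hat f}\sup_{f\in\Sigma(\beta,L)}\mathbb E_\Xi\mathbb E_\xi\big(\hat f-f(x_0)\big)^2 .$$

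### 2.2 Examples

**Block kernels.** Cut $[0,1]^d$ into $B=J^d$ cubic bins $I_b$ of side $\lambda=1/J$. Let $\rho(x,x')$ be one if $x,x'$ share a bin and zero otherwise, so that $\tau=\delta^2/B$. Under Assumption 2, $\Delta=\xi_b$ on $I_b$, with i.i.d. $\xi_b\sim\mathcal N(0,\sigma^2\delta^2)$. This is the *correlated noise model*. The partition model of [14] has the same kernel. It satisfies Assumption 1, because its perturbed laws average to the baseline law.

**Stationary kernels.** Let $\rho(x,x')=r(x-x')$, where $r$ is continuous and positive definite on $\mathbb R^d$ with $r(0)=1$. By Bochner's theorem, $r(t)=\int\cos(\omega\cdot t)\,\mu(d\omega)$ for a symmetric probability measure $\mu$. We write $M(h)=\mu\{|\omega|\le1/h\}$.

## 3 Upper Bounds

### 3.1 Preliminaries

We build estimators from deterministic weights $\psi\in L^2[0,1]^d$. Define

$$
\mathcal R_\delta(\psi)=\sup_{f\in\Sigma(\beta,L)}\Big(\int\psi f-f(x_0)\Big)^2+\frac{\|\psi\|^2}{n}+\delta^2\iint\psi(x)\psi(x')\rho(x,x')\,dx\,dx'.
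$$

The three terms are squared bias, sampling variance and distributional variance.

**Lemma 3.1.** *There is $n_0=n_0(\beta,d)$ such that, for $n\ge n_0$ and every $\psi$, some estimator $\hat f_\psi$ has risk $\lesssim\mathcal R_\delta(\psi)$ over $\Sigma(\beta,L)$ under every RUP satisfying Assumption 1.*

### 3.2 Block kernels

For a target accuracy $a>0$, define two lengths, measured in bins:

$$
k_-(a)=\max\{1,a^{1/\beta}/\lambda\},\qquad k_+(a)=(\delta/a)^{2/d}.
$$

Smoothing at bandwidth $a^{1/\beta}$ covers about $k_-$ bins per side. Averaging the offsets down to size $a$ requires $k_+$ bins per side. Jump estimates must bridge the gap. For $q\in\{2,p\}$, set

$$
\Gamma_q(a)=\begin{cases}k_+^{\,d-q},&d<q,\\ \{\log(e+k_+/k_-)\}^{1-q},&d=q,\\ k_-^{\,d-q},&d>q,\end{cases}
\qquad E_q(a)=c_q\,a^q\,\Gamma_q(a),
$$

where $c_2=n\lambda^d$ and $c_p=n\lambda^{d-1}$. Each $E_q$ increases continuously and strictly from $0$ to $\infty$. Let $a_q$ solve $E_q(a_q)=1$; closed forms are given in Section 5. Our rate is

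$$
\Phi=n^{-\kappa}+\tau+\min\{\tau^\kappa,\ \delta^2,\ a_2^2+a_p^2\}.\tag{2}
$$

**Theorem 3.1.** *Let $n\ge n_0$, $J\ge1$, $\delta\le1$ and $x_0\in[0,1]^d$. There is an estimator with risk $\lesssim\Phi$ over $\Sigma(\beta,L)$ under every RUP that has the block kernel and variance scale $\delta^2$ and satisfies Assumption 1.*

Since $n_{\rm eff}^{-\kappa}\asymp n^{-\kappa}+\tau^\kappa$, this is never worse than the effective sample size rate.

#### 3.2.1 Tuning when the strength is unknown

The estimator above depends on $\delta$. Estimating $\tau$ is listed as an open problem in [14], where held-out domains or external summaries are suggested. In the correlated noise model, five estimated jumps suffice.

**Proposition 3.1.** *In the correlated noise model with $n\ge2n_0$, there is an estimator that does not depend on $\delta$ and has risk $\lesssim\Phi$ over $\Sigma(\beta,L)$ for every $\delta\in(0,1]$.*

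### 3.3 Stationary kernels

Define

$$
\Psi=n^{-\kappa}+\sup_{0<h\le1}\min\{h^{2\beta},\ \delta^2M(h)\}.
$$

**Theorem 3.2.** *Let $n\ge n_0$ and $x_0\in(0,1)^d$. For every stationary kernel, under Assumption 1, some estimator has risk $\lesssim\Psi$ over $\Sigma(\beta,L)$. The constant may depend on $x_0$, but not on $r$ or $\delta$.*

## 4 Minimax Lower Bounds

Our main result is that (2) cannot be improved in any regime.

**Theorem 4.1.** *In the correlated noise model, $R^*\gtrsim\Phi$ for all $n,J\ge1$, $\delta>0$ and $x_0\in[0,1]^d$. Consequently, for $n\ge n_0$ and $\delta\le1$,*

$$R^*\asymp n^{-\kappa}+\tau+\min\{\tau^\kappa,\ \delta^2,\ a_2^2+a_p^2\}.$$

The case $d=1$, $n\tau=O(1)$ recovers the lower bound of [14]. The proof starts from a bound on the divergence between the laws $\bar P_g^n$ of the whole dataset. Let $\Pi g$ be the function obtained by averaging $g$ over each bin.

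**Lemma 4.1.** *Under Assumption 2, $\mathrm{KL}(\bar P_g^n\|\bar P_0^n)\le n\|g\|^2/(2\sigma^2)$. In the correlated noise model, also*

$$
\mathrm{KL}(\bar P_g^n\|\bar P_0^n)\le\frac1{2\sigma^2}\Big(n\|g-\Pi g\|^2+\frac{\|g\|^2}{\tau}\Big).\tag{3}
$$

Variation within bins is charged at the full sample size, so a hard alternative should be nearly constant on each bin. There are two ways to arrange this. A *ramp* descends slowly across many bins and gives $a_2$. A *staircase* descends only in thin layers around the bin boundaries and gives $a_p$.

For stationary kernels, the alternative is built from the kernel itself.

**Theorem 4.2.** *Under Assumption 2 with any stationary kernel, $R^*\gtrsim\Psi$ for all $n$, $\delta$ and $x_0$. Hence $R^*\asymp\Psi$ under the conditions of Theorem 3.2.*

**Corollary 4.1.** *Under Assumption 2 and the conditions of Theorem 3.2, suppose that $r\ge0$ and that $r(t)=0$ for $|t|>\lambda_0$, where $\lambda_0\le\min\{1/2,\,n_{\rm eff}^{-1/(2\beta+d)}\}$. Then $R^*\asymp n_{\rm eff}^{-\kappa}$, whatever the size of $n\tau$.*

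The condition asks that the correlation length not exceed the optimal bandwidth. The upper bound of [14] makes the same requirement.

## 5 Explicit Rates

Solving $E_q(a)=1$ gives

$$
a_q=\big(\delta^{2(q-d)}c_q^{-d}\big)^{\frac1{qd+2q-2d}}\quad(d<q),\qquad
a_q=\min\Big\{c_q^{-1/q},\ \big(\lambda^{d-q}/c_q\big)^{\frac\beta{q\beta+d-q}}\Big\}\quad(d>q).
$$

For $d=q$ we have $a_q\asymp c_q^{-1/q}\Lambda^{1-1/q}$, where $\Lambda$ is $\log(e+k_+/k_-)$ evaluated at $c_q^{-1/q}$. Indeed $1\le a_qc_q^{1/q}\le\Lambda$, so passing to $a_q$ changes $k_+/k_-$ by at most a fixed power of $\Lambda$.

**Dimension one.** Here $a_2^2=\delta\sqrt{B/n}$ and $a_p^2=(\delta^{2\beta+2}n^{-\beta})^{2/(4\beta+3)}$. The latter is a weighted geometric mean of $\delta^2$ and $n^{-\kappa}$. The former exceeds $\delta^2$ only if $\tau<1/n$. So the entry $\delta^2$ in (2) can be dropped, which gives (1).

Now fix $\delta$, let $B\asymp n^\gamma$, and put

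$$
\gamma_*=\frac{2\beta+1}{\max(4\beta+3,6\beta+1)},\quad
\gamma_1=\min\Big\{\frac{2\beta}{4\beta+3},\frac13\Big\},\quad
\gamma_2=\min\Big\{\gamma_*,\max\Big(\frac3{4\beta+3},\frac13\Big)\Big\}.
$$

Comparing the terms of (1) gives the following rates.

| Range | Order of $R^*$ | Regime |
|---|---|---|
| $0\le\gamma\le\gamma_1$ | $1/B$ | unknown overall level |
| $\gamma_1<\gamma\le\gamma_2$ | $n^{-2\beta/(4\beta+3)}$ | staircase |
| $\gamma_2<\gamma\le\gamma_*$ | $\sqrt{B/n}$ | ramp |
| $\gamma_*<\gamma<1$ | $B^{-2\beta/(2\beta+1)}$ | effective sample size |
| $\gamma\ge1$ | $n^{-2\beta/(2\beta+1)}$ | classical |

The lower bound of [14] covers the last row. All five rows occur when $1<\beta<3/2$. By (1), for $B\to\infty$ the $n_{\rm eff}$ rate is minimax exactly when $B\gtrsim n^{\gamma_*}$. In the ramp regime, reducing $B$ increases $\tau$ and yet lowers the risk.

For comparison, take $\Delta(x)=\sigma\delta\sqrt B\,\{W(x+1/B)-W(x)\}$, with $W$ a Brownian motion. This continuous RUP has $r(t)=(1-B|t|)_+$. Its variance scale and correlation length are those of the correlated noise model, and its strength has the same order. Corollary 4.1 applies for every $\gamma>0$. With $\beta=2$ and $B\asymp n^{1/3}$, its minimax risk has order $n^{-4/15}$, against $n^{-1/3}$ for the correlated noise model.

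**A critical dimension.** For $d=\beta=2$, fixed $\delta$ and $1/2<\gamma<3/5$, the formulas give $R^*\asymp(B/n)\log n$.

## 6 Discussion

When distributional uncertainty dominates, $\tau$ alone does not determine the difficulty of the problem. The effective sample size is the true limit for short-range, nonnegatively correlated stationary Gaussian perturbations. Binned perturbations can be partly removed once the bins are large enough, and (2) gives the best possible gain. Theorems 3.1 and 3.2 use only second moments. Thus, for both kinds of kernel, the Gaussian RUP is least favorable up to constants among those satisfying Assumption 1.

Our upper bounds assume a uniform design, known smoothness, $\delta\le1$, and known bins or a known stationary kernel. We have not sought sharp constants. Theorem 3.1 applies to the partition model, but we do not claim that it is optimal there.

## References

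1. M. Alamgir and U. von Luxburg. Phase transition in the family of $p$-resistances. *NeurIPS*, 2011.
2. P. Barooah and J. P. Hespanha. Estimation from relative measurements: electrical analogy and large graphs. *IEEE Trans. Signal Process.* 56, 2008.
3. M. Bertanha. Regression discontinuity design with many thresholds. *J. Econometrics* 218, 2020.
4. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
5. F. Comte and B. Neubert. Adaptive nonparametric regression from repeated measurements under common noise. arXiv:2606.30000, 2026.
6. K. De Brabanter, F. Cao, I. Gijbels and J. Opsomer. Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika* 105, 2018.
7. D. Donoho and R. Liu. Geometrizing rates of convergence, III. *Ann. Statist.* 19, 1991.
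8. P. Hall and J. Hart. Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* 36, 1990.
9. Y. Jeong and D. Rothenhäusler. Calibrated inference: statistical inference that accounts for both sampling uncertainty and distributional uncertainty. arXiv preprint, 2022.
10. Y. Jin and D. Rothenhäusler. Augmented inverse hybrid weighting: robust inference under deterministic and random distribution shifts. arXiv:2608.00701, 2026.
11. I. Johnstone and B. Silverman. Wavelet threshold estimators for data with correlated noise. *J. R. Stat. Soc. B* 59, 1997.
12. J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 1994.
13. R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
14. A. Lyubarskaja and D. Rothenhäusler. Random unbiased perturbations in nonparametric regression. arXiv:2511.20905, 2025.
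15. J. Porter. Estimation in the regression discontinuity model. Working paper, 2003.
16. C. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.
17. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
18. Y. Wang. Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* 24, 1996.
19. Y. Yang. Nonparametric regression with dependent errors. *Bernoulli* 7, 2001.
20. I. Zhang and D. Rothenhäusler. Summary-powered prediction under distribution shift. arXiv:2609.30908, 2026.

## Appendix A. Proofs of the Upper Bounds

Both bounds for block kernels use the following fact. Let $(m_j)$ be a nonempty finite sequence, comparable term by term to a geometric sequence of ratio 2 or 4. Suppose its first term is $\asymp k_-(a)$ and its last is $\asymp k_+(a)$. Then

$$
S_q:=\sum_jm_j^{(q-d)/(q-1)}\quad\text{satisfies}\quad S_q^{1-q}\asymp\Gamma_q(a).\tag{4}
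$$

Indeed, the last term dominates if $d<q$, the first dominates if $d>q$, and the sum counts its terms if $d=q$.

### A.1 Proof of Lemma 3.1

Functions in $\Sigma(\beta,L)$ are not uniformly bounded, so we first construct a rough pilot estimate.

Let $\nu$ be the dimension of the space of polynomials of degree at most $\ell$. The determinant of the monomial interpolation matrix at $\nu$ points is a nonzero polynomial in those points. For a nonzero polynomial $P$ of degree at most $k$ and $U$ uniform on a cube, $\mathbb P(|P(U)|\le t)\le C_Pt^{1/k}$ [4].

Reserve a fixed number of disjoint groups of $\nu$ observations, and let $V$ be the largest of their absolute determinants. With enough groups, independence gives $\mathbb P(V\le t)\lesssim t^3$, so $\mathbb EV^{-2}\lesssim1$. Let $n_0$ be twice the size of this pilot sample.

Let $\tilde f$ be the polynomial interpolating the responses in the best group. The Taylor polynomial of $f$ at the origin is within a constant of $f$ and is reproduced by interpolation. Cramer's rule and $V\lesssim1$ therefore give

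$$
\|\tilde f-f\|_\infty\lesssim V^{-1}\Big(1+\sum_{i\in\rm pilot}|Y_i-f(X_i)|\Big).\tag{5}
$$

Given the covariates, $Y_i-f(X_i)$ has second moment at most $2\sigma^2$. Hence $\mathbb E\|\tilde f-f\|_\infty^2\lesssim1$.

Using the remaining $n'\ge n/2$ observations, form the augmented estimator (compare [12])

$$
\hat f_\psi=\int\psi\tilde f+\frac1{n'}\sum_i\psi(X_i)\{Y_i-\tilde f(X_i)\}.
$$

Given $\xi$ and the pilot sample, its mean is $\int\psi f+\int\psi\Delta$, and its variance is at most

$$
\frac2n\int\psi(x)^2\big\{\operatorname{Var}_\xi(Y\mid X=x)+(f+\Delta-\tilde f)(x)^2\big\}\,dx.\tag{6}
$$

The expectation of (6) is $\lesssim\|\psi\|^2/n$. Finally, $\int\psi\Delta$ has mean zero and variance $\sigma^2\delta^2\iint\psi\psi\rho$. ∎

### A.2 Proof of Theorem 3.1

Set

$$a^2=\max\big\{n^{-\kappa},\ \tau,\ \min\{\tau^\kappa,\delta^2,\max(a_2^2,a_p^2)\}\big\}.$$

Then $a^2\asymp\Phi$ and $\tau\le a^2\le1$, so $k_-,k_+\le J$. By Lemma 3.1 it suffices to find $\psi$ with $\mathcal R_\delta(\psi)\lesssim a^2$. For the block kernel, the last term of $\mathcal R_\delta(\psi)$ is $\delta^2\sum_b(\int_{I_b}\psi)^2$. Directly from the definitions, for any $a>0$,

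$$
k_-(a)\le k_+(a)\iff a^2\le\min\{\tau^\kappa,\delta^2\},\tag{7}
$$

and the same holds with strict inequalities.

**Step 1: local smoothing.** Fix a bounded $K$ supported on $[0,1]$ with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le\ell$. After reflecting coordinates, assume $x_0\in[0,1/2]^d$. Put $h=a^{1/\beta}$ and

$$\psi_0(x)=\prod_{i=1}^d\frac2hK\Big(\frac{2(x_i-x_{0i})}h\Big).$$

By Taylor's formula its bias is $\lesssim a$. Also $\|\psi_0\|^2/n\lesssim1/(nh^d)\le a^2$, because $a^2\ge n^{-\kappa}$. Its bin masses $w_b=\int_{I_b}\psi_0$ satisfy

$$\textstyle\sum_bw_b=1,\qquad\|w\|_1\lesssim1,\qquad\|w\|_\infty\lesssim k_-^{-d}.$$

Let $m_j=\min\{J,2^j\lceil3k_-\rceil\}$. Choose nested cubes $Q_0\subset Q_1\subset\cdots\subset[0,1]^d$, where $Q_j$ has $m_j$ bins per side and $Q_0$ contains the support of $\psi_0$. Let $N$ be the first index with $m_N\ge k_+$.

If $N=0$, then $\delta^2\sum w_b^2\lesssim\delta^2k_+^{-d}=a^2$, and $\psi=\psi_0$ works.

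Assume $N\ge1$. Then $k_-<k_+$, so (7) and the definition of $a$ force $a\ge\max(a_2,a_p)$. Thus

$$E_2(a)\ge1,\qquad E_p(a)\ge1.\tag{8}$$

Moreover $m_j\asymp2^jk_-$ for $j\le N$, and $m_N\asymp k_+$. So (4) applies to $m_1,\dots,m_N$.

**Step 2: spreading the bin masses.** An edge $e=(b,b')$ joins a bin to its successor in one coordinate. Write $\partial e=\mathbf 1_{b'}-\mathbf 1_b$.

Any zero-sum vector $v$ on a cube with $m$ bins per side can be written as $\sum_e\theta_e\partial e$, over edges in that cube, with $|\theta_e|\le2m\|v\|_\infty$. To see this, let $A_i$ average over the first $i$ coordinates, so that $v=\sum_{i=1}^d(A_{i-1}v-A_iv)$. The $i$th summand is bounded by $2\|v\|_\infty$ and sums to zero along each line in direction $i$. Take $\theta$ on each such line to be minus its partial sums.

Let $w^{(0)}=w$, and for $j\ge1$ let $w^{(j)}$ be the uniform probability vector on $Q_j$. Apply the observation to $w^{(j-1)}-w^{(j)}$ on $Q_j$ for $1\le j\le N$, and add. This gives

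$$w-w^{(N)}=\sum_e\theta_e\,\partial e .$$

Let $\mathcal E_j$ be the set of edges for which $j\ge1$ is the first index with both bins in $Q_j$. Then

$$|\mathcal E_j|\lesssim m_j^d,\qquad|\theta_e|\lesssim m_j^{1-d}\quad(e\in\mathcal E_j).\tag{9}$$

For $d\ge2$ the second bound follows from $\sum_{i=j}^Nm_i^{1-d}\lesssim m_j^{1-d}$. For $d=1$, $-\theta_e$ is a partial sum of $w-w^{(N)}$ and is therefore bounded.

**Step 3: estimating jumps.** Suppose the bins of $e=(b,b')$ meet in the hyperplane $x_i=z$. For $u\le\lambda$, define

$$
\psi_{e,u}(x)=\frac{\operatorname{sgn}(x_i-z)}{\lambda^{d-1}u}\,K\Big(\frac{|x_i-z|}u\Big)\,\mathbf 1\{x\in I_b\cup I_{b'}\}.
$$

Its vector of bin masses is $\partial e$. Taylor expansion in $x_i$ about $z$, and direct integration, give

$$
\Big|\int\psi_{e,u}f\Big|\lesssim u^\beta,\qquad\|\psi_{e,u}\|^2\lesssim\frac1{\lambda^{d-1}u}.\tag{10}
$$

Put $\pi_j=m_j^{(p-d)/(p-1)}/S_p$, so that $\sum_j\pi_j=1$, and $u_j=\min\{\lambda,(a\pi_j/m_j)^{1/\beta}\}$. Our weight is

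$$\psi=\psi_0-\sum_{j=1}^N\sum_{e\in\mathcal E_j}\theta_e\,\psi_{e,u_j}.$$

**Step 4: the risk.** The bin masses of $\psi$ are $w^{(N)}$, so its distributional variance is $\delta^2m_N^{-d}\le a^2$. By (9) and (10), its bias is $\lesssim a+\sum_jm_ju_j^\beta\le2a$.

Each bin belongs to at most $2d$ edges. Also $1/u_j\le1/\lambda+\{m_j/(a\pi_j)\}^{p-2}$ and $\sum_jm_j^{p-d}\pi_j^{2-p}=S_p^{p-1}$. Hence

$$
\frac{\|\psi-\psi_0\|^2}n\lesssim\sum_j\frac{m_j^{2-d}}{n\lambda^{d-1}u_j}
\le\frac{S_2}{c_2}+\frac{S_p^{p-1}}{c_pa^{p-2}}
\asymp\frac{a^2}{E_2(a)}+\frac{a^2}{E_p(a)}\le2a^2,
$$

by (4) and (8). ∎

### A.3 Proof of Theorem 3.2

Let $H$ be a real Schwartz function whose Fourier transform takes values in $[0,1]$, equals one near the origin, and vanishes outside the unit ball. For $h\le1$, the weight $H_h(x)=h^{-d}H((x-x_0)/h)$ on $\mathbb R^d$ reproduces the value at $x_0$ of every polynomial. Since $x_0$ is interior, rapid decay gives

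$$\int_{\mathbb R^d\setminus[0,1]^d}|H_h(x)|(1+|x|)^\ell\,dx\lesssim h^\beta .$$

Let $P$ be the polynomial of degree at most $\ell$ whose moments on the cube, up to order $\ell$, equal those of $H_h$ off the cube. Then $|P|\lesssim h^\beta$ on the cube.

The weight $\psi=(H_h+P)\mathbf 1_{[0,1]^d}$ reproduces polynomials of degree at most $\ell$. Its bias is therefore $\lesssim\int|\psi(x)||x-x_0|^\beta dx\lesssim h^\beta$, and $\|\psi\|^2\lesssim h^{-d}$. Since $\|\psi-H_h\|_{L^1(\mathbb R^d)}\lesssim h^\beta$,

$$\iint\psi\psi\rho=\int|\hat\psi|^2\,d\mu\lesssim M(h)+h^{2\beta}.$$

Thus $\mathcal R_\delta(\psi)\lesssim h^{2\beta}+1/(nh^d)+\delta^2M(h)$.

Take $h^{2\beta}=\min\{1,2\Psi\}$, so that $1/(nh^d)\le h^{2\beta}$. If $2\Psi\le1$, then $h^{2\beta}>\Psi$, and the definition of $\Psi$ forces $\delta^2M(h)\le\Psi$. Otherwise $\delta^2M(h)\le1<2\Psi$. Lemma 3.1 completes the proof. ∎

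## Appendix B. Proofs of the Lower Bounds

We use the two-point bound [17, Section 2.2 and Theorem 2.2(iii)]: for $g\in\Sigma(\beta,L)$,

$$R^*\ge\tfrac1{16}\,g(x_0)^2\exp\{-\mathrm{KL}(\bar P_g^n\|\bar P_0^n)\}.$$

All our divergence bounds are quadratic in $g$, so we may multiply $g$ by a small constant. To prove $R^*\gtrsim a^2$, it therefore suffices to find $g$ with $g(x_0)=a$ whose Hölder constant and divergence bound are both $\lesssim1$.

### B.1 Proof of Lemma 4.1

Revealing $\Delta$ can only increase the divergence, which gives the first bound.

For the second, let $G_b$ be the value of $\Pi g$ on $I_b$. Data from $\bar P_g^n$ can be generated with regression function $g-\Pi g$ and offsets $\xi_b\sim\mathcal N(G_b,\sigma^2\delta^2)$. By the chain rule, the divergence between the joint laws of offsets and data is

$$\frac{\sum_bG_b^2}{2\sigma^2\delta^2}+\frac{n\|g-\Pi g\|^2}{2\sigma^2}.$$

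Marginalizing cannot increase it, and $\sum_bG_b^2=B\|\Pi g\|^2\le B\|g\|^2$. ∎

### B.2 Proof of Theorem 4.1

The classical smooth bump of height $n^{-\kappa/2}$ and width $n^{-1/(2\beta+d)}$ [16, 17] gives $R^*\gtrsim n^{-\kappa}$, by the first bound of Lemma 4.1. The constant $g=\sqrt\tau$ gives $R^*\gtrsim\tau$, by (3). It remains to show, for each $q\in\{2,p\}$, that

$$R^*\gtrsim a^2:=\min\{\tau^\kappa,\delta^2,a_q^2\}.$$

For this $a$ we have $E_q(a)\le1$, and $k_-\le k_+$ by (7).

**Step 1: construction.** Extend the grid of half-open bins to $\mathbb R^d$. Let $b(x)\in\mathbb Z^d$ index the bin of $x$, with $b(x_0)=0$. In this proof, $|\cdot|$ is the maximum norm on vectors.

Let $m_j=4^j\lceil k_-\rceil$ for $0\le j\le N$, where $N$ is the first index with $m_N\ge k_+$. Then $m_N\le4k_+$, and (4) applies. Define heights, step sizes and widths by

$$
t_j=\frac{a\,m_j^{(q-d)/(q-1)}}{S_q},\qquad s_j=\frac{t_j}{m_j},\qquad
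u_j=\begin{cases}s_j^{1/\beta}&\text{if }s_j^{1/\beta}\le\lambda\quad\text{(staircase)},\\ m_j\lambda&\text{otherwise}\quad\text{(ramp)}.\end{cases}
$$

Let $\phi$ be a smooth probability density supported in $[-1,1]^d$, and let $\phi_u=u^{-d}\phi(\cdot/u)$. Put

$$
G_j(x)=t_j\min\{1,(4-|b(x)|/m_j)_+\},\qquad g_j=G_j*\phi_{u_j},\qquad g=\sum_{j=0}^Ng_j .
$$

Since $u_j\le m_j\lambda$, we have $g_j=t_j$ where $|b(x)|\le2m_j$, and $g_j=0$ where $|b(x)|\ge5m_j$. So $g_j$ varies only on the shell $\mathcal A_j=\{2m_j\le|b(x)|\le5m_j\}$. These shells are disjoint, and $\mathcal A_j$ contains $\lesssim m_j^d$ bins. Since $\sum_jt_j=a$, we have $0\le g\le a=g(x_0)$.

**Step 2: smoothness.** The bound

$$|g_j(x)-g_j(y)|\le\min\{t_j,\ s_j\lceil|x-y|/\lambda\rceil\}\tag{11}$$

holds for $G_j$ and is preserved by convolution.

For $1\le|\alpha|\le\ell+1$, the function $\partial^\alpha\phi$ integrates to zero. Hence $|\partial^\alpha g_j(x)|\lesssim u_j^{-|\alpha|}\sup_{|y-x|\le u_j}|G_j(y)-G_j(x)|$. For a staircase the supremum is at most $s_j=u_j^\beta$. For a ramp it is at most $t_j\le a\le(k_-\lambda)^\beta\le u_j^\beta$. In both cases,

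$$\|\partial^\alpha g_j\|_\infty\lesssim u_j^{\beta-|\alpha|}.\tag{12}$$

Write $z=|x-y|$. There are three cases.

- *Suppose $\beta>1$.* For $|\alpha|=\ell$, (12) gives $|\partial^\alpha g_j(x)-\partial^\alpha g_j(y)|\lesssim u_j^{\beta-\ell}\min\{1,z/u_j\}\le z^{\beta-\ell}$. The shells are disjoint, so at most two indices $j$ contribute.

- *Suppose $\beta\le1$ and $z\le\lambda$.* Then $g_j(x)\ne g_j(y)$ requires $x\in\mathcal A_j$, so at most one index contributes. If $z\le u_j$, (12) bounds its contribution by a constant times $u_j^{\beta-1}z\le z^\beta$. If $z>u_j$, then $g_j$ is a staircase, and (11) bounds it by $s_j=u_j^\beta\le z^\beta$.

- *Suppose $\beta\le1$ and $z>\lambda$.* Summing (11) gives $|g(x)-g(y)|\le a\min\{1,2z/(k_-\lambda)\}\le a\{2z/(k_-\lambda)\}^\beta\le(2z)^\beta$.

Thus $g$ has Hölder constant $\lesssim1$.

**Step 3: divergence.** First,

$$\|g\|^2\lesssim a^2(m_N\lambda)^d\lesssim a^2k_+^d\lambda^d=\tau .$$

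Next we bound the variation within bins. For a ramp, $|\nabla g_j|\lesssim t_j/u_j=s_j/\lambda$, so $|g_j-\Pi g_j|\lesssim s_j$ on $\mathcal A_j$. For a staircase, $\|g_j-\Pi g_j\|\le\|g_j-G_j\|$, because $G_j$ is constant on bins. The difference $g_j-G_j$ is at most $s_j$ in absolute value. It vanishes except at points of $\mathcal A_j$ within distance $u_j$ of a bin boundary. In both cases,

$$
n\|g_j-\Pi g_j\|^2\lesssim n\,m_j^d\lambda^{d-1}s_j^2\min\{\lambda,s_j^{1/\beta}\}\le c_q\,m_j^d\,s_j^q .
$$

The functions $g_j-\Pi g_j$ are supported on disjoint shells. Therefore, by (4),

$$
n\|g-\Pi g\|^2\lesssim c_q\sum_jm_j^{d-q}t_j^q=c_qa^qS_q^{1-q}\asymp E_q(a)\le1 .
$$

So the right side of (3) is $\lesssim1$, and $R^*\gtrsim a^2$. ∎

### B.3 Proofs of Theorem 4.2 and Corollary 4.1

The bound $R^*\gtrsim n^{-\kappa}$ follows as in B.2. Fix $h\le1$ with $M(h)>0$, and put

$$
v(x)=\frac1{M(h)}\int_{|\omega|\le1/h}\cos(\omega\cdot(x-x_0))\,\mu(d\omega).
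$$

Then $v(x_0)=1$ and $|\partial^\alpha v|\le h^{-|\alpha|}$ for every $\alpha$. With $a^2=\min\{h^{2\beta},\delta^2M(h)\}$, the function $g=av$ therefore has Hölder constant $\lesssim1$.

Split $\Delta$ into independent Gaussian processes with frequencies $|\omega|\le1/h$ and $|\omega|>1/h$. Let $Z\sim\mathcal N(0,\sigma^2\delta^2M(h))$ be the value of the first at $x_0$. Gaussian regression on $Z$ gives $\Delta=Zv+\Delta'$, with $\Delta'$ independent of $Z$. Adding $g$ to the regression function has the same effect as shifting $Z$ by $a$. Hence

$$\mathrm{KL}(\bar P_g^n\|\bar P_0^n)\le\frac{a^2}{2\sigma^2\delta^2M(h)}\lesssim1 .$$

Taking the supremum over $h$ proves Theorem 4.2.

For the corollary, $\iint\rho=\int r(t)\prod_i(1-|t_i|)_+\,dt\asymp\int r$. The measure $\mu$ has density $(2\pi)^{-d}\int r(t)\cos(\omega\cdot t)\,dt$. This is $\lesssim\int r$ everywhere, and $\gtrsim\int r$ for $|\omega|\le1/\lambda_0$. Hence $\delta^2M(h)\lesssim\tau h^{-d}$ for all $h$, and the reverse inequality holds for $h\ge\lambda_0$.

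The first inequality gives $\Psi\lesssim n^{-\kappa}+\tau^\kappa\asymp n_{\rm eff}^{-\kappa}$. If $\tau\le1/n$, then $\Psi\ge n^{-\kappa}\gtrsim n_{\rm eff}^{-\kappa}$. Otherwise take $h=\min\{1,n_{\rm eff}^{-1/(2\beta+d)}\}\ge\lambda_0$. Then $h^{2\beta+d}\asymp\tau$, so $\Psi\gtrsim\tau^\kappa\asymp n_{\rm eff}^{-\kappa}$. ∎

## Appendix C. Proof of Proposition 3.1

If $B<10$, the weight $\psi_0$ of A.2 with $h=n^{-1/(2\beta+d)}$ gives risk $\lesssim n^{-\kappa}+\delta^2\lesssim n^{-\kappa}+\tau$. Assume from now on that $B\ge10$.

**Step 1: the cost of mistuning.** For $t\in(0,1]$, let $\Phi(t)$ and $\psi^t$ be the rate and the weight of A.2 at variance scale $t^2$. Lemma 3.1 and Theorem 4.1 give $\mathcal R_t(\psi^t)\lesssim\Phi(t)\lesssim\mathcal R_t(\psi)$ for every $\psi$.

Put $\eta^2=\max\{n^{-\kappa},B/n\}$ and $\delta'=\min\{1,\max(\delta,\eta)\}\ge\delta$. Either $\delta'=\delta$, or $\delta'\le\eta$ and (2) gives $\Phi(\delta')\le3n^{-\kappa}$. In both cases $\Phi(\delta')\lesssim\Phi(\delta)$. Therefore

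$$
\mathcal R_\delta(\psi^t)\lesssim\max\Big\{1,\frac{\delta^2}{t^2}\Big\}\mathcal R_t(\psi^{\delta'})\lesssim\Big(1+\frac{\delta^2}{t^2}+\frac{t^2}{\delta'^2}\Big)\Phi(\delta).\tag{13}
$$

**Step 2: choosing $t$.** The grid graph has a Hamiltonian path, so we can fix five edges with no common bin. Let $D\in\mathbb R^5$ collect their jumps $\xi_{b'}-\xi_b$. Then $|D|^2/(2\sigma^2\delta^2)\sim\chi^2_5$.

On the first half of the sample, compute $\hat D=(\hat f_{\psi_{e,u}})_e$ with $u=\min\{\lambda,n^{-1/(2\beta+d)}\}$. Let $t$ be the largest integer power of two with $t^2\le\min\{1,\eta^2+|\hat D|^2\}$. The final estimator is $\hat f_{\psi^t}$, computed on the second half.

Let $\mathcal S$ consist of the ten chosen bins and the bins containing the pilot points of the first half. Its size is bounded. Put

$$Z=1+\sum_{b\in\mathcal S}\xi_b^2/\delta^2,\qquad U=|\hat D-D|^2/\eta^2 .$$

By (5), (6) and (10), the expectation of $U$ given $\xi$ and the pilot covariates is $\lesssim V^{-2}Z$. The triangle inequality gives $|D|^2\le2(\eta^2+|\hat D|^2)(1+U)$ and $|\hat D|^2\le2|D|^2+2\eta^2U$. Hence

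$$
\frac{\delta^2}{t^2}\lesssim1+\frac{\delta^2}{|D|^2}(1+U),\qquad\frac{t^2}{\delta'^2}\lesssim1+\frac{|D|^2}{\delta^2}+U.\tag{14}
$$

**Step 3: the risk.** Let $\mathcal F$ be generated by the covariates and noises $\varepsilon_i$ of the first half, together with $(\xi_b)_{b\in\mathcal S}$. Then $t$ is $\mathcal F$-measurable, and given $\mathcal F$ the other offsets keep their original law. So $\mathbb E[(\sum_bw_b\xi_b)^2\mid\mathcal F]\lesssim Z\delta^2\sum_bw_b^2$ for every $\mathcal F$-measurable $w$. In particular $\mathbb E[\Delta(x)^2\mid\mathcal F]\lesssim Z$.

The argument of A.1, applied conditionally on $\mathcal F$, now bounds the conditional risk by a constant times $Z\,\mathcal R_\delta(\psi^t)$. By (13) and (14), the risk is

$$
\lesssim\Phi(\delta)\ \mathbb E\Big[V^{-2}Z^2\Big(1+\frac{\delta^2}{|D|^2}+\frac{|D|^2}{\delta^2}\Big)\Big].
$$

Given the pilot covariates, $Z$ has bounded fourth moment. A $\chi_5^2$ variable has finite moments of orders $2$ and $-2$. The conditional Cauchy–Schwarz inequality and $\mathbb EV^{-2}\lesssim1$ show that the expectation is bounded. ∎
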